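# When is the Lagrange estimator of a distribution function monotone? A square-root barrier for all interpolation nodes

Claude

*Autonomous unpublished manuscript*

Interpolating the empirical distribution function of $n$ observations at $m$ nodes gives a polynomial estimator which need not be increasing. We study the probability that it is. For a positive $C^1$ density on $[-1,1]$ and the Tchebychev-Gauss points, this probability has an explicit limit when $m\to\infty$ and $m^2\log m/n$ converges. For any bounded density and any deterministic nodes, it is at most $6\exp(-cm^2/n)$ and, for large $m$, its complement is at least $\exp(-C(1+n/m^2))$. For positive $C^1$ densities, the Tchebychev-Lobatto points attain both exponents up to constant factors, provided $m$ is large and at most a small multiple of $n$. For such densities the best possible threshold for monotonicity is therefore $m\asymp\sqrt n$, and the Tchebychev-Gauss points miss it by a factor $\sqrt{\log n}$.

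**AMS 2000 subject classifications:** Primary 62G05, 62E20; secondary 41A05, 60F10.

**Keywords and phrases:** Distribution estimator, Lagrange polynomials, Tchebychev points, Monotonicity, Optimal nodes.

## 1. INTRODUCTION

A smooth estimate of a distribution function is most useful when it is itself a distribution function, since it can then be inverted, differentiated into a density, or used for resampling. Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and density $f$ on $[-1,1]$, and let $\widehat F_n$ be the empirical distribution function. The kernel estimator of Nadaraya [10], with a nonnegative kernel, and the Bernstein estimator of Babu et al. [1] are monotone by construction.

Helali and Slaoui [8] proposed instead to interpolate $\widehat F_n$. For nodes $\mathbf x=(x_1<\dots<x_m)$ in $[-1,1]$, put

$$
\widetilde F_{n,\mathbf x}(x)=\sum_{l=1}^m\widehat F_n(x_l)\mathcal L_l(x),\qquad \mathcal L_l(x)=\prod_{j\ne l}\frac{x-x_j}{x_l-x_j}. \tag{1}
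$$

Their estimator corresponds to the Tchebychev-Gauss points. Interpolation reproduces polynomials exactly, but it does not preserve monotonicity. This raises a question which, to our knowledge, has not been considered: *how large can $m$ be if (1) is to remain increasing, and can other nodes do better?*

Earlier work deals with related problems. Passow and Raymon [12] and Iliev [9] bound the degree needed for some monotone polynomial to pass through given increasing data. There the degree may exceed the number of nodes, whereas (1) has no free parameter. Chernozhukov et al. [4] repair non-monotone estimates by rearrangement. The derivative of (1) is the polynomial with the same cell averages as a histogram. This operation is analysed by Bruni Bruno and Erb [3], who obtain a logarithmic Lebesgue constant at the Tchebychev-Lobatto points. Finally, Coppersmith and Rivlin [5] showed that a polynomial of degree $m<n$, bounded by one at $n$ equispaced points, can reach size $e^{cm^2/n}$ between them. This is the source of the square-root barrier for stable approximation in Platte et al. [13].

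We show that the exponent $m^2/n$ also governs the probability that (1) is increasing, although here the nodes may be placed freely. An increasing interpolant needs an observation between any two consecutive nodes. Nodes that cluster at the endpoints tend to leave cells empty. Nodes that avoid this leave room for a space of polynomials, of dimension of order $m^2/n$, which are small at every node and large near an endpoint. We turn that space into a probability bound by a conditioning argument in the spirit of Odlyzko [11]. The matching lower bound uses a pigeonhole step related to the method of Spencer [14]. No result of [8] is used in the proofs.

Section 2 fixes the assumptions and notations. Section 3 states the results, Section 4 evaluates the limit law in an example, and Section 5 concludes. The proofs are in Appendix A.

## 2. ASSUMPTIONS AND NOTATIONS

We use one of the following assumptions. The second implies the first, with $b=\max f$.

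$(\mathcal A_1)$ $f\le b$ on $[-1,1]$.

$(\mathcal A_2)$ $f$ is of class $C^1$ and strictly positive on $[-1,1]$.

Nodes are deterministic, but they may depend on $n$ and $f$. We write $\widetilde F=\widetilde F_{n,\mathbf x}$ and $\widetilde f=\widetilde F'$, and we set

- $\Pi_n(\mathbf x)=\mathbb P(\widetilde F\text{ is strictly increasing on }[-1,1])$;
- $\Pi^*_{n,m}=\sup_{\mathbf x}\Pi_n(\mathbf x)$, the supremum being over all systems of $m$ nodes;
- $\mathbf x^G$: the Tchebychev-Gauss points $x_l=-\cos\theta_l$, with $\theta_l=(2l-1)\pi/2m$;
- $\mathbf x^L$: the Tchebychev-Lobatto points $x_l=-\cos((l-1)\pi/(m-1))$;
- $T_m$: the Tchebychev polynomial, and $\Phi$: the standard normal distribution function;
- $\kappa=-\min_{u>0}(\sin u)/u=0.2172\ldots$

A nondecreasing polynomial is strictly increasing unless it is constant, so the word "strictly" only excludes samples with no point in $(x_1,x_m]$. For $\mathbf x^L$ we have $\widetilde F(-1)=0$ and $\widetilde F(1)=1$ almost surely. Hence $\Pi_n(\mathbf x^L)$ is exactly the probability that $\widetilde F$ is a distribution function on $[-1,1]$.

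## 3. MAIN RESULTS

We begin with the estimator of [8].

**Proposition 3.1 (Limit law at the Tchebychev-Gauss points).** *Assume $(\mathcal A_2)$. Let $n,m\to\infty$ with $m^2\log m/n\to\lambda\in[0,\infty]$, and put $a_\pm=\sqrt{f(\pm1)/\lambda}$. Then*

$$
\Pi_n(\mathbf x^G)\longrightarrow\prod_{\pm}\big[\Phi(a_\pm/\kappa)-\Phi(-a_\pm)\big], \tag{2}
$$

*the limit being $1$ for $\lambda=0$ and $0$ for $\lambda=\infty$. If $0<\lambda<\infty$, the probability that $\widetilde F$ is strictly increasing and takes its values in $[0,1]$ tends to*

$$
\prod_\pm\big[\Phi(a_\pm)-\tfrac12\big]. \tag{3}
$$

The end cells have length of order $m^{-2}$, so one might expect the transition at $m^2\asymp n$. It comes earlier, when each end cell still contains of order $\log n$ observations. The reason is that all dyadic distances from an endpoint contribute comparably to the variance of $\widetilde f$ there.

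The next result limits what any choice of nodes can achieve. It needs no smoothness.

**Proposition 3.2 (Barrier for arbitrary nodes).** *Assume $(\mathcal A_1)$. There are an absolute constant $c_0>0$, and constants $C,m_0$ depending only on $b$, such that for all $n\ge1$:*

*i) $\Pi^*_{n,m}\le6\exp\big(-c_0m^2/(bn)\big)$ for all $m\ge2$;*

*ii) $1-\Pi^*_{n,m}\ge\exp\big(-C(1+n/m^2)\big)$ for all $m\ge m_0$.*

*Both bounds remain true if monotonicity is only required on $[x_1,x_m]$.*

Both exponents have the right order, and a single system of nodes attains them.

**Proposition 3.3 (Optimality of the Tchebychev-Lobatto points).** *Assume $(\mathcal A_2)$. There are positive constants $c,C,m_0$, depending only on $f$, such that for $m\ge m_0$:*

*i) $\Pi_n(\mathbf x^L)\ge\exp\big(-C(1+m^2/n)\big)$ whenever $m\le cn$;*

*ii) $1-\Pi_n(\mathbf x^L)\le C\exp(-cn/m^2)$ for all $n$.*

Passing to subsequences, we draw the following conclusions under $(\mathcal A_2)$, as $n,m\to\infty$.

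- $\Pi^*_{n,m}\to1$ if and only if $m^2/n\to0$, and $\Pi^*_{n,m}\to0$ if and only if $m^2/n\to\infty$. The same holds for $\Pi_n(\mathbf x^L)$.
- If $m^2/n\to0$, then $-\log(1-\Pi^*_{n,m})\asymp n/m^2$. If $m^2/n\to\infty$ and $m\le cn$, then $-\log\Pi^*_{n,m}\asymp m^2/n$.
- In the range $\sqrt{n/\log n}\ll m\ll\sqrt n$, the Tchebychev-Lobatto estimator is a distribution function with probability tending to one. In the same range, the Tchebychev-Gauss estimator is monotone with probability tending to zero.

The real data examples of [8] use $m=n$. For that choice and any bounded density, Proposition 3.2 shows that monotonicity is exponentially unlikely, whatever the nodes.

## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates (2) and (3) for the uniform density. These are limiting values, not simulation results. The proof neglects terms of relative size $(\log m)^{-1/2}$, so the convergence may be slow.

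*Table 1. Limiting probabilities at the Tchebychev-Gauss points for $f=1/2$*

| $\lambda$ | $1/8$ | $1/2$ | $2$ | $8$ |
|---|---|---|---|---|
| Increasing | 0.955 | 0.708 | 0.463 | 0.224 |
| Increasing, with values in $[0,1]$ | 0.228 | 0.117 | 0.037 | 0.010 |

## 5. CONCLUSION

For a positive $C^1$ density, the Lagrange estimator with $m\to\infty$ deterministic nodes can be monotone with probability tending to one exactly when $m=o(\sqrt n)$. The Tchebychev-Lobatto points cover this whole range, and the Tchebychev-Gauss points do not.

We have not identified the constants in the exponents. Densities vanishing at an endpoint, such as the beta densities simulated in [8], are covered by Proposition 3.2 but not by Propositions 3.1 and 3.3. Nodes chosen from the data are not treated.

## APPENDIX A. PROOFS

For $1\le j\le m-1$, we use the notations

$$
I_j=[x_j,x_{j+1}],\quad h_j=|I_j|,\quad p_j=\int_{I_j}f,\quad N_j=\#\{i:X_i\in I_j\},\quad S_j=\sum_{l>j}\mathcal L_l,\quad \phi_j=S_j'.
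$$

The $\phi_j$ form the basis given in [3]. Summation by parts shows that every polynomial $Q$ of degree less than $m$ satisfies

$$
Q=Q(x_1)+\sum_j\big(Q(x_{j+1})-Q(x_j)\big)S_j. \tag{4}
$$

In particular, almost surely,

$$
\widetilde F=\widehat F_n(x_1)+\frac1n\sum_jN_jS_j,\qquad \widetilde f=\frac1n\sum_jN_j\phi_j .
$$

We put $\xi=\widetilde f-\mathbb E\widetilde f$. The constants $c,C$ may change from line to line and never depend on $n$, $m$ or the nodes. We use three classical facts.

**(F1)** (Markov-Bernstein, see [6].) If $\deg Q\le m$, then $|Q^{(r)}(x)|\le C_r(\sqrt{1-x^2}/m+m^{-2})^{-r}\max_{[-1,1]}|Q|$ on $[-1,1]$.

**(F2)** (Jackson, see [6].) A $C^1$ function on $[-1,1]$ is within uniform distance $o(1/m)$ of a polynomial of degree at most $m-2$.

**(F3)** (Bernstein, see [2].) If $Y_1,\dots,Y_n$ are i.i.d. with $|Y_1|\le H$ and $\mathbb EY_1^2\le V$, then $\|\bar Y-\mathbb EY_1\|_{L^p}\le C(\sqrt{pV/n}+pH/n)$ for $p\ge2$.

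For $\mathbf x^G$ and $\mathbf x^L$ we take $m\ge8$ and need some more notation. Let $\varepsilon=1$ for $\mathbf x^G$ and $\varepsilon=0$ for $\mathbf x^L$. Let $\bar I_i=I_i$, except that $\bar I_1=[-1,x_2]$ and $\bar I_{m-1}=[x_{m-1},1]$. Put

$$
j_*=\min(j,m-j),\qquad d_{ij}=(1+|i-j|)\max(h_i,h_j),\qquad \xi_i^*=\max_{\bar I_i}|\xi|.
$$

We have $h_j\asymp j_*/m^2$, and $\sqrt{1-x^2}/m+m^{-2}\asymp h_i$ on $\bar I_i$. Since $j\mapsto j_*$ is Lipschitz and concave,

$$
h_j\le C\Big(h_i+\frac{|i-j|}{m^2}\Big)\le C(1+|i-j|)h_i,\qquad x_{j+1}-x\ge c\,d_{ij}\quad(x\in\bar I_i,\ j>i). \tag{5}
$$

The propositions rest on four lemmas.

**Lemma A.1.** *For $\mathbf x^G$ or $\mathbf x^L$, all $i,j$, and $x\in\bar I_i$,*

$$
|\phi_j(x)|+h_i|\phi_j'(x)|\le C(h_j/h_i)^\varepsilon/d_{ij}.
$$

**Lemma A.2.** *Assume $(\mathcal A_2)$. For $\mathbf x^G$ or $\mathbf x^L$, the function $\mathbb E\widetilde f$, which does not depend on $n$, tends to $f$ uniformly as $m\to\infty$. Moreover, for $p\ge2$,*

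$$
\|\xi_i^*\|_{L^p}\le C\Big(\sqrt{pv_i}+\frac p{nh_i}\Big),\qquad v_i=\frac1{nh_i}+\frac{\varepsilon\log m}{nm^2h_i^2}.
$$

**Lemma A.3.** *For $\mathbf x^L$, the following hold with absolute constants.*

*i) There are polynomials $q_i\ge0$ on $[-1,1]$, of degree at most $m-2$, with $q_i\ge1/h_i$ on $I_i$ and $\int_{I_j}q_i\le C(1+|i-j|)^{-3}$.*

*ii) If $y_1,\dots,y_{m-1}\ge0$ have an integer sum, there are integers $M_j\ge0$ with the same sum such that $|M_j-y_j|\le1$ and, for every $i$,*

$$
\Big|\sum_j(M_j-y_j)\phi_j\Big|\le C_1/h_i\quad\text{on }I_i .
$$

**Lemma A.4.** *There is an absolute constant $C_2\ge64$ with the following property. Let the nodes be arbitrary, let $k\ge1$ and $m\ge3k+1$, and suppose that*

$$
\delta=\frac{x_{k+1}-x_1}2,\qquad z=\frac{m^2\delta}{C_2k^2}\ge1.
$$

*Then there are an inner product norm on polynomials, with $\|Q\|\le\max_{[x_1,x_{k+1}]}|Q|$, and distinct indices $j_1,\dots,j_k$ such that*

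$$
\operatorname{dist}\big(S_{j_l},\operatorname{span}(S_{j_1},\dots,S_{j_{l-1}})\big)\ge z^k,\qquad 1\le l\le k.
$$

*Proof of Lemma A.1.* Write $\mathcal L_l(x)=w_l\,\omega(x)/(x-x_l)$, where $w_l=1/\omega'(x_l)$ alternates in sign.

For $\mathbf x^G$, take $\omega=T_m$, so that $|w_l|=\sin\theta_l/m$. For $\mathbf x^L$, take $\omega=(x^2-1)T'_{m-1}/(m-1)^2$. Then

$$
|\omega|\le\frac{\sqrt{1-x^2}}{m-1},\qquad \omega'=T_{m-1}+\frac{xT'_{m-1}}{(m-1)^2},
$$

so $|\omega'|\le2$, and $|w_l|=1$ except that $|w_1|=|w_m|=1/2$. In both cases $|w_j|/|w_i|\asymp(h_j/h_i)^\varepsilon$, and (F1) gives

$$
|\omega^{(r)}|\le Ch_i^{1-r}/|w_i|\quad\text{on }\bar I_i,\qquad 0\le r\le3. \tag{6}
$$

For $x\in[-1,x_{j+1})$ and $r\ge1$, put $A_{r,j}(x)=\sum_{l>j}w_l(x-x_l)^{-r}$. The sequence $|w_l|/(x_l-x)$, $l>j$, is nonincreasing. This is clear for $\mathbf x^L$. For $\mathbf x^G$ it follows from

$$
\frac{d}{d\theta}\,\frac{\sin\theta}{-\cos\theta-x}=-\frac{1+x\cos\theta}{(\cos\theta+x)^2}\le0 .
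$$

The alternating series bound therefore gives

$$
|A_{r,j}(x)|\le|w_{j+1}|\,(x_{j+1}-x)^{-r}. \tag{7}
$$

Since $S_j=\omega A_{1,j}$, we have

$$
\phi_j=\omega'A_{1,j}-\omega A_{2,j},\qquad \phi_j'=\omega''A_{1,j}-2\omega'A_{2,j}+2\omega A_{3,j}. \tag{8}
$$

For $j>i$, the lemma follows from (5)–(8). The case $j<i$ is symmetric, because $\phi_j=-\sum_{l\le j}\mathcal L_l'$. For $j=i$, write $\phi_i=\phi_{i+1}+\mathcal L'_{i+1}$, with $\phi_m=0$, and apply (6) to

$$
\mathcal L_{i+1}(x)=w_{i+1}\int_0^1\omega'\big(x_{i+1}+t(x-x_{i+1})\big)\,dt.\qquad\square
$$

*Proof of Lemma A.2.* Lemma A.1 and (5) give $h_j|\phi_j|\le C$ on $[-1,1]$. If $\deg q\le m-2$, differentiating (4) gives $q=\sum_j\phi_j\int_{I_j}q$. Hence

$$
|\mathbb E\widetilde f-q|=\Big|\sum_j\phi_j\int_{I_j}(f-q)\Big|\le Cm\max|f-q|,
$$

and (F2) proves the first claim.

For $x\in\bar I_i$, $\widetilde f(x)$ is the mean of $n$ independent copies of $Y=\sum_j\mathbf 1_{\{X_1\in I_j\}}\phi_j(x)$. By Lemma A.1, $|Y|\le C/h_i$. For $\mathbf x^L$,

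$$
\mathbb EY^2\le C\sum_j\frac{h_j}{d_{ij}^2}\le \frac C{h_i}.
$$

For $\mathbf x^G$, by (5),

$$
\mathbb EY^2\le\frac C{h_i^2}\sum_j\frac{h_j}{(1+|i-j|)^2}\le C\Big(\frac1{h_i}+\frac{\log m}{m^2h_i^2}\Big).
$$

So (F3) gives the stated bound for $\xi(x)$, and in the same way for $h_i\xi'(x)$. We conclude from $\xi_i^*\le|\xi(x_i)|+\int_{\bar I_i}|\xi'|$ and Minkowski's inequality. $\square$

*Proof of Lemma A.3.* i) Put $s=\lfloor m/2\rfloor$, $t_i=(i-\frac12)\pi/(m-1)$, and

$$
\Psi(t)=\Big(\frac{\sin(st/2)}{s\sin(t/2)}\Big)^4,\qquad q_i(-\cos\theta)=\frac{(\pi/2)^4}{h_i}\big[\Psi(\theta-t_i)+\Psi(\theta+t_i)\big].
$$

This defines a polynomial of degree at most $2(s-1)\le m-2$. We have $\Psi(t)\ge(2/\pi)^4$ for $|t|\le\pi/s$, so $q_i\ge1/h_i$ on $I_i$. Also $\Psi(t)\le C(1+m|t|)^{-4}$ for $|t|\le\pi$, so $q_i\le Ch_i^{-1}(1+|i-j|)^{-4}$ on $I_j$. Now apply (5).

ii) List the odd indices in increasing order, followed by the even ones. Along this list, round the cumulative sums of the $y_j$ down, and let the $M_j$ be the increments. Then the sum of $M_j-y_j$ over any stretch of the list is at most $1$ in absolute value. Summation by parts in each parity class bounds the left side by

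$$
2\max_j|\phi_j|+\sum_{j=1}^{m-3}|\phi_j-\phi_{j+2}|.
$$

The first term, and the terms with $|i-j|\le2$, are $O(1/h_i)$ by Lemma A.1. For the other terms, $w_{j+1}=-w_{j+2}=\pm1$ gives

$$
\phi_j-\phi_{j+2}=\pm\frac d{dx}\,\frac{h_{j+1}\,\omega(x)}{(x-x_{j+1})(x-x_{j+2})}.
$$

By (5), its mirror image, and (6), this is $O(h_j/d_{ij}^2)$ on $I_i$. The sum over $j$ is $O(1/h_i)$. $\square$

*Proof of Lemma A.4.* We use the variable $u=(x-x_1)/2$. The nodes become $0=u_1<\dots<u_m\le1$, with $u_{k+1}=\delta$. Put $K=3k+1$ and $s=\lfloor m/K\rfloor\ge m/(8k)$. Then $s^2\delta\ge C_2z/64\ge1$, so the norm

$$
\|Q\|^2=s^2\int_0^{1/s^2}Q(u)^2\,du
$$

is dominated by the maximum over $[0,\delta]$.

Let $\psi(u)=(1-T_s(1-2u))/(2s^2u)$, a polynomial of degree $s-1$. Since $\psi(\sin^2t)=\sin^2(st)/(s\sin t)^2$, we have $\psi\ge4/\pi^2$ on $[0,1/s^2]$. For $1/s^2\le u\le1$, put $y=s^2u$. There $0\le\psi\le1/y$, and $|T_s'|\le s^2$ gives $|\psi'|\le2/u$.

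Let $\mathcal V$ be the $k$-dimensional space of polynomials

$$
Q=R\,\psi^K,\qquad R(u)=q(u)\prod_{l=1}^{k+1}(u-u_l),\qquad \deg q<k.
$$

Their degree is at most $2k+K(s-1)\le m-1$, and $\|R\|\le(\pi^2/4)^K\|Q\|$.

Expanding in Legendre polynomials gives $|R|\le(2k+1)\|R\|$ on $[0,1/s^2]$. For $u\ge1/s^2$, the extremal growth of $T_{2k}$ outside an interval and Markov's inequality on $[0,u]$ then give

$$
\max_{[0,u]}|R|\le(2k+1)(4y)^{2k}\|R\|,\qquad |R'(u)|\le\frac{8k^2}u\max_{[0,u]}|R|.
$$

It follows that, with an absolute constant $C$,

$$
|Q'(u)|\le\frac{8k^2+2K}{u}\,y^{-3k}\max_{[0,u]}|R|\le\frac{C^ky^{-k}}u\,\|Q\|,\qquad 1/s^2\le u\le1.
$$

Put $b_j=Q(u_{j+1})-Q(u_j)$. Since $Q$ vanishes at $u_1,\dots,u_{k+1}$, (4) gives $Q=\sum_jb_jS_j$, and

$$
\sum_j|b_j|\le\int_\delta^1|Q'|\,du\le\Big(\frac C{s^2\delta}\Big)^k\|Q\|\le z^{-k}\|Q\|
$$

when $C_2\ge64C$.

Now let $W$ be any space of polynomials of dimension less than $k$. Choose $Q\in\mathcal V\setminus\{0\}$ orthogonal to $W$. Then

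$$
\|Q\|^2=\sum_jb_j\langle S_j,Q\rangle\le z^{-k}\|Q\|^2\max_j\operatorname{dist}(S_j,W).
$$

So some $S_j$ is at distance at least $z^k$ from $W$. Apply this $k$ times, with $W$ the span of the polynomials already chosen. $\square$

### A.1 Proof of Proposition 3.1

Put $\sigma_n^2=m^2\log m/n$.

**Step 1: away from the endpoints.** Suppose $\lambda<\infty$. Both $v_i$ and $1/(nh_i)$ are at most $C\sigma_n^2/i_*$, so Lemma A.2 gives $\mathbb E(\xi_i^*)^4\le C\sigma_n^4/i_*^2$. Also $\mathbb E\widetilde f\ge\frac12\min f$ for large $m$. Hence, for every integer $K\ge0$,

$$
\mathbb P\Big(\min_{\bar I_i}\widetilde f\le0\text{ for some }i\text{ with }i_*>K\Big)\le\frac{C\sigma_n^4}{K+1}. \tag{9}
$$

Taking $K=0$ settles the case $\lambda=0$.

From now on $\lambda>0$. If $m^2/n\to\infty$, the result follows from Proposition 3.2 i), whose proof is independent of this one. Passing to subsequences, we may therefore assume that $m^2/n$ is bounded.

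**Step 2: the shape near an endpoint.** Fix $U>0$. For $0\le u\le U$, put

$$
x(u)=-\cos(u/m),\qquad \chi_m(u)=\frac{T_m'(x(u))}{T_m'(-1)}=\frac{\sin u}{m\sin(u/m)}.
$$

The function $\chi_m$ tends uniformly to $(\sin u)/u$.

For $j\ge U$, (7) gives $|A_{2,j}|\le C_Um^2/j^3$ on $[-1,x(U)]$. Since $A_{1,j}'=-A_{2,j}$, it also gives $|A_{1,j}(x(u))-A_{1,j}(-1)|\le C_U/j^3$. By (8) and $|T_m'|\le m^2$,

$$
\big|\phi_j(x(u))-\chi_m(u)\phi_j(-1)\big|\le C_Um^2/j^3 .
$$

For $j<U$, the same bound follows from Lemma A.1. Since $\mathbb E|N_j-np_j|\le C\sqrt{nj}/m$, we obtain

$$
\mathbb E\max_{u\le U}\big|\xi(x(u))-\chi_m(u)\xi(-1)\big|\le C_U\,m/\sqrt n=o(\sigma_n). \tag{10}
$$

The reflected statement holds at $+1$.

**Step 3: the endpoint values.** From (7), (8) and $T_m'(-1)=-m^2T_m(-1)$,

$$
\phi_j(-1)=-m^2S_j(-1)+O(m^2/j^3). \tag{11}
$$

We have $\mathcal L_l(-1)=(-1)^{l-1}e_l$, where $e_l=m^{-1}\cot(\theta_l/2)$ is positive, decreasing and convex in $l$. Also $e_m=O(m^{-2})$, and $e_l-e_{l+1}=O(l^{-2})$. Therefore

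$$
(-1)^jS_j(-1)=\tfrac12e_{j+1}+\tfrac12\sum_{l=j+1}^{m-1}(-1)^{l-j-1}(e_l-e_{l+1})\pm\tfrac12e_m=\frac1{\pi j}+O\Big(\frac1{j^2}+\frac j{m^2}\Big).
$$

Moreover $h_j=2\sin(j\pi/m)\sin(\pi/2m)$, so $p_j=f(-1)\pi^2jm^{-2}(1+O(j^2/m^2))$. Together with the reflected formulas, this yields

$$
\sum_jp_j\phi_j(\pm1)^2=f(\pm1)\,m^2\log m+O(m^2),
$$

$$
\sum_jp_j|\phi_j(-1)\phi_j(1)|\le Cm^2\sum_j\frac{j_*}{j(m-j)}=O(m^2).
$$

The means $\sum_jp_j\phi_j(\pm1)$ are bounded, by Lemma A.2. Each summand of $\xi(\pm1)/\sigma_n$ is $O(m^2/(n\sigma_n))$, which tends to zero because $m^2/n$ is bounded. By the Lindeberg-Feller theorem,

$$
\sigma_n^{-1}\big(\xi(-1),\xi(1)\big)\xrightarrow{\mathcal L}\big(\sqrt{f(-1)}\,\zeta_-,\ \sqrt{f(1)}\,\zeta_+\big), \tag{12}
$$

where $\zeta_-$ and $\zeta_+$ are independent standard normal variables.

**Step 4: proof of (2).** If $\lambda=\infty$, (10) and (12) show that $\widetilde f(x(0))$ and $\widetilde f(x(3\pi/2))$ have opposite signs with probability tending to one. Hence $\Pi_n(\mathbf x^G)\to0$.

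Let $0<\lambda<\infty$, and put $Z_\pm=\sqrt{\lambda f(\pm1)}\,\zeta_\pm$. Take $U=(K+1)\pi$ with $K\ge1$. On $[0,U]$, the range of $(\sin u)/u$ is $[-\kappa,1]$. By Lemma A.2, (10) and (12), the minima of $\widetilde f$ over the two end windows converge jointly in law to

$$
f(\pm1)+\min(Z_\pm,-\kappa Z_\pm).
$$

These limits have no atom at zero. They are positive exactly when $-a_\pm<\zeta_\pm<a_\pm/\kappa$. The windows cover all $\bar I_i$ with $i_*\le K$. Using (9) and letting $K\to\infty$ proves (2).

**Step 5: proof of (3).** Since $\mathbb E\widetilde F(x_1)=F(x_1)$, Lemma A.2 gives

$$
\mathbb E\widetilde F(-1)=\int_{-1}^{x_1}(f-\mathbb E\widetilde f)=o(m^{-2}).
$$

The variance of $m^2\widehat F_n(x_1)$ is $O(m^2/n)$, which tends to zero when $\lambda<\infty$. Using (11) and summing as in (10), we get

$$
m^2\widetilde F(-1)=-\xi(-1)+o_{\mathbb P}(1),\qquad m^2\big(1-\widetilde F(1)\big)=-\xi(1)+o_{\mathbb P}(1),
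$$

the second relation by reflection. An increasing $\widetilde F$ has its values in $[0,1]$ exactly when both left sides are nonnegative. The limiting event is therefore $\{-a_\pm<\zeta_\pm<0\text{ for both signs}\}$, which gives (3). $\square$

### A.2 Proof of Proposition 3.2

Fix the nodes, and let $\mathcal M$ be the event that $\widetilde F$ is strictly increasing on $[x_1,x_m]$. On $\mathcal M$ every $N_j$ is at least $1$, so we may assume $n\ge m-1$.

Given $k$, let $\delta$ and $z$ be defined by the formulas of Lemma A.4, and put

$$
B=2e^2bn\delta,\qquad H=N_1+\dots+N_k,\qquad \mathcal E=\mathcal M\cap\{H\le B\}.
$$

The variable $H$ is binomial with mean at most $B/e^2$. Chernoff's bound gives

$$
\mathbb P(H\ge t)\le e^{-t}\qquad(t\ge B). \tag{13}
$$

The event $\mathcal E$ depends only on the vector of counts. On $\mathcal E$, the polynomial $\sum_jN_jS_j$ takes values in $[0,B]$ on $[x_1,x_{k+1}]$. So, whenever Lemma A.4 applies, any two count vectors $v,v'$ in $\mathcal E$ satisfy

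$$
\Big\|\sum_j(v_j-v_j')S_j\Big\|\le B. \tag{14}
$$

**Proof of i).** Put $r=m^2/(bn)$, $c_1=1/(4e^2C_2)$ and $k=\lfloor c_1r\rfloor$. We prove that $\mathbb P(\mathcal M)\le3\cdot2^{-k}$, which gives the claim with $c_0=c_1\log2$. We may assume $k\ge1$. Since $b\ge1/2$ and $m\le2n$, we have $r\le4m$, and so $m\ge3k+1$.

If $B\le k$, then $\mathbb P(\mathcal M)\le\mathbb P(H\ge k)\le e^{-k}$ by (13).

Suppose $B>k$. Then

$$
z=\frac{rB}{2e^2C_2k^2}\ge\frac{2B}k,\qquad\text{so}\qquad z^k\ge\frac{2^kB}k>B.
$$

Take $j_1,\dots,j_k$ from Lemma A.4. Suppose that two distinct count vectors in $\mathcal E$ agree outside these indices, and let $j_l$ be the last one in this list at which they differ. As the counts are integers, the left side of (14) is at least $z^k>B$, a contradiction.

Now condition on the other counts and on $N_{j_1}+\dots+N_{j_k}$. At most one value of $(N_{j_1},\dots,N_{j_k})$ is compatible with $\mathcal E$, and all its entries are positive. Reveal the first $k-1$ entries one at a time. At each step, a binomial variable with some number $V$ of trials must take a prescribed value $y$ with $1\le y\le V-1$.

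Such an event has probability at most $1/2$. Indeed, its probability is largest for the parameter $y/V$. The probabilities of $y-1$ and $y+1$ are then $(V-y)/(V-y+1)$ and $y/(y+1)$ times that of $y$, and both factors are at least $1/2$.

Hence $\mathbb P(\mathcal E)\le2^{1-k}$. By (13), $\mathbb P(\mathcal M)\le2^{1-k}+e^{-k}\le3\cdot2^{-k}$.

**Proof of ii).** Put $t=\max(1,n/m^2)$ and $L=\max(16,\,32e^2C_2^2b^2)$, and assume $m\ge2L+1$.

If $np_j\le Lt$ for some $j$, then $p_j\le1/2$. In this case $\mathbb P(\mathcal M^c)\ge(1-p_j)^n\ge e^{-2Lt}$.

Suppose instead that $np_j>Lt$ for all $j$, and take $k=2$. Then $bn\delta\ge Lt$, so $m^2\delta\ge L/b$. This gives

$$
z\ge1,\qquad B\ge2e^2Lt,\qquad \frac B{z^2}=\frac{32e^2C_2^2\,b\,n}{m^4\delta}\le t .
$$

Lemma A.4 provides two indices $j,j'$ with $\|S_j-S_{j'}\|\ge z^2$. Label them so that $p_j\le p_{j'}$.

Condition on the $\sigma$-field $\mathcal G$ generated by $V=N_j+N_{j'}$ and the other counts. Then $N_j$ is binomial with parameters $V$ and $\alpha=p_j/(p_j+p_{j'})\le1/2$. By (14), its values compatible with $\mathcal E$ lie among $\tau=\lfloor t\rfloor+1\le2t$ consecutive integers.

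By Tchebychev's inequality, $V\ge\mathbb EV/2$ with probability at least $1/2$. On this event $\nu=V\alpha\ge Lt/2\ge4\tau$. Let $\beta(y)$ be the conditional probability that $N_j=y$, and let $y_0=\lfloor(V+1)\alpha\rfloor$ be its mode. For $y_0-\tau<y\le y_0$,

$$
\frac{\beta(y-1)}{\beta(y)}=\frac{y(1-\alpha)}{(V-y+1)\alpha}\ge\frac y{2\nu}\ge\frac14 .
$$

At least one of $y_0$ and $y_0-\tau$ is incompatible with $\mathcal E$. Therefore

$$
\mathbb P(\mathcal E^c\mid\mathcal G)\ge4^{-\tau}\beta(y_0)\ge\tau^{-1}4^{-\tau}\,\mathbb P(\mathcal E\mid\mathcal G),
$$

so $\mathbb P(\mathcal E^c\mid\mathcal G)\ge(1+\tau4^\tau)^{-1}\ge8^{-\tau}$. Finally, by (13),

$$
\mathbb P(\mathcal M^c)\ge\tfrac12\,64^{-t}-e^{-B}\ge\tfrac14\,64^{-t}.\qquad\square
$$

### A.3 Proof of Proposition 3.3

Put $\eta=\frac12\min f$. By Lemma A.2, we can choose $m_0$ so that $\mathbb E\widetilde f\ge\eta$ for $m\ge m_0$.

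**Proof of ii).** Apply Lemma A.2 with $p=cnh_i$, where $c$ is small. If $p\ge2$, then $\|\xi_i^*\|_{L^p}\le\eta/e$. So in all cases $\mathbb P(\xi_i^*\ge\eta)\le e^{2-cnh_i}$. Since $h_i\asymp i_*/m^2$, summing over $i$ proves the bound for $n\ge m^2$. For $n<m^2$ it is trivial once $C$ is large.

**Proof of i).** Put $r=1+m^2/n$. As $m\le cn$ with $c\le1$, we have $r\le2m$. We take a slightly smaller sample, and show that adding a fixed set of $O(r)$ counts makes the estimator increasing with probability at least $e^{-Cr}$.

**Step 1: the deficits.** Let $N'$ be the vector of counts of a sample of size $n'\in[n/2,n]$. The constants in this step do not depend on $n'$, and $\xi_i^*$ refers to this sample. Put $g=\sum_jN_j'\phi_j$ and $\mu_i=n'h_i\ge ci_*/r$. With $C_1$ from Lemma A.3, define the integers

$$
D_i=\Big\lceil\big(C_1+1-h_i\min_{I_i}g\big)_+\Big\rceil .
$$

On $I_i$ we have $h_ig\ge\mu_i(\eta-\xi_i^*)$, so $D_i\le C+\mu_i\xi_i^*$.

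If $\mu_i\le2(C_1+1)/\eta$, Lemma A.2 gives $\mathbb ED_i^2\le C$. Otherwise $D_i=0$ unless $\xi_i^*>\eta/2$, and Lemma A.2 with $p=10$ gives

$$
\mathbb ED_i^2\le C\mu_i^2\,\mathbb E(\xi_i^*)^{10}\le C\mu_i^{-3}.
$$

Thus $\mathbb ED_i^2\le C\gamma_i^{-3}$, where $\gamma_i=1+i_*/r$, and $\mathbb E\sum_i\gamma_iD_i^2\le Cr$. For a suitable $C_3$, the vector $D$ lies with probability at least $1/2$ in

$$
\mathcal D=\Big\{a\in\mathbb Z_{\ge0}^{m-1}:\ \sum_i\gamma_ia_i^2\le C_3r\Big\}.
$$

This set is small:

$$
\#\mathcal D\le e^{C_3r}\sum_{a\in\mathbb Z_{\ge0}^{m-1}}e^{-\sum_i\gamma_ia_i}=e^{C_3r}\prod_i(1-e^{-\gamma_i})^{-1}\le e^{Cr}.
$$

So there is a deterministic $a\in\mathcal D$ such that the event $\mathcal B=\{D=a\}$ has probability at least $\frac12e^{-Cr}$.

**Step 2: the repair.** By Lemma A.3 i), every $a\in\mathcal D$ satisfies

$$
\int_{-1}^1\sum_ia_iq_i\le C\sum_ia_i\le C_4r,
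$$

where $C_4$ does not depend on $n'$. Put $k=\lceil C_4r\rceil$. If $c$ is small enough, then $m_0\le m\le cn$ implies $k\le n/2$. We now fix $n'=n-k$ and the corresponding $a$.

Let $q=\sum_ia_iq_i+\beta$, where the constant $\beta\ge0$ is chosen so that $\int_{-1}^1q=k$. Put $y_j=\int_{I_j}q$, so that $q=\sum_jy_j\phi_j$. Lemma A.3 i) and Young's convolution inequality give, for the Euclidean norm,

$$
|y|_2\le C|a|_2+Ck/\sqrt m\le C\sqrt r.
$$

Let $M$ be the rounding of $y$ given by Lemma A.3 ii). It has sum $k$. Also $|M|_2^2\le\sum_jM_j(y_j+1)\le|M|_2|y|_2+k$, so $|M|_2^2\le Cr$.

On the event $\mathcal B$, we have on each $I_i$

$$
\sum_j(N_j'+M_j)\phi_j\ge g+\frac{a_i-C_1}{h_i}\ge\frac1{h_i}>0 .
$$

So $N'+M$ is a count vector of total $n$ whose estimator is strictly increasing.

**Step 3: the cost of the repair.** Let $P_n$ denote the multinomial law of the counts for sample size $n$. Since $n!/n'!\ge(n')^k$,

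$$
\frac{P_n(v+M)}{P_{n'}(v)}\ge\rho(v):=\prod_j\frac{(n'p_j)^{M_j}}{(v_j+1)\cdots(v_j+M_j)}.
$$

By the Cauchy-Schwarz inequality,

$$
\Pi_n(\mathbf x^L)\ge\mathbb E\big[\mathbf 1_{\mathcal B}\,\rho(N')\big]\ge\frac{\mathbb P(\mathcal B)^2}{\mathbb E[1/\rho(N')]}. \tag{15}
$$

Write $(v)_l$ for the falling factorial. Vandermonde's identity gives

$$
(v_j+1)\cdots(v_j+M_j)\le\sum_{l=0}^{M_j}\binom{M_j}l(v_j)_l\,M_j^{M_j-l}.
$$

The multinomial law satisfies $\mathbb E\prod_j(N_j')_{l_j}\le\prod_j(n'p_j)^{l_j}$. Hence

$$
\mathbb E[1/\rho(N')]\le\prod_j\Big(1+\frac{M_j}{n'p_j}\Big)^{M_j}.
$$

Since $n'p_j\ge cj_*/r$, the logarithm of this product is at most

$$
\sum_jM_j\log(1+M_j)+\sum_jM_j\log\Big(1+\frac{Cr}{j_*}\Big)\le|M|_2^2+|M|_2\Big(2\int_0^\infty\log^2\Big(1+\frac{Cr}t\Big)dt\Big)^{1/2}\le Cr .
$$

Substituting in (15) gives $\Pi_n(\mathbf x^L)\ge e^{-Cr}$. $\square$
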